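# The Error of SketchOGD to Within One Column, and Its Optimality Among Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on a sequence of tasks can limit forgetting by keeping its updates orthogonal to past gradients. SketchOGD, due to Min, Wright, Bernstein and Azizan, does this in fixed memory by keeping only a $k$-column sketch $GG^\top\Omega$ of the gradient matrix $G\in\mathbb R^{p\times n}$. Its main guarantee is an upper bound on the expected reconstruction error. This paper determines that error for every $G$ to within one column of the sketch: it lies between $F(k)$ and $F(k-1)$ for an explicit function $F$ of the spectrum. We deduce that the error is at most $1+\gamma^2/(16(k-1)(k-\gamma-1))$ times the best rank-$\gamma$ error, and we find the worst-case ratio in closed form, again to within one column. Both results extend to subspace iteration of any depth. We then show that, in high dimension, no other test matrix or decoding rule improves this ratio by more than the same margin. Finally, the memory $O(p\gamma/\sqrt\varepsilon)$ that gives ratio $1+\varepsilon$ is optimal among all linear sketches of $GG^\top$, up to a constant when $p\asymp\gamma\varepsilon^{-3/2}$ and up to a logarithm for larger $p$.

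## I. Introduction

A neural network that learns tasks one after another tends to lose its accuracy on the earlier ones. Remedies for this *catastrophic forgetting* usually keep a record of the past. Their value over long horizons depends on how much a record of fixed size can protect.

Orthogonal gradient descent (OGD) [1] records past model gradients and avoids moving along them. SketchOGD [2] replaces the growing gradient matrix $G$ by a random sketch, from which it extracts an orthonormal basis $B$. The loss from compression is

$$\mathcal E_G(B)=\|(I-BB^\top)G\|_F^2 .$$

Let the diagonal matrices $\Sigma_1$ and $\Sigma_2$ hold the $\gamma$ largest and the remaining eigenvalues of $GG^\top$. For the Gaussian sketch $GG^\top\Omega$ with $k\ge\gamma+2$ columns, the main theorem of Min et al. [2] states that

$$\mathbb E\,\mathcal E_G(B)\le \operatorname{Tr}\Sigma_2+\frac{\gamma}{k-\gamma-1}\operatorname{Tr}(\Sigma_2^2)\operatorname{Tr}(\Sigma_1^{-1}).\tag{1}$$

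This leaves open how large the error really is, how much memory a given accuracy requires, and whether another sketch would need less. We address these questions in turn.

- **§III** We replace (1) by upper and lower bounds that hold for every $G$ and differ by one column. They give the sharp worst-case constant: ratio $1+\varepsilon$ takes $k\approx\gamma/(4\sqrt\varepsilon)+\gamma/2$ columns, whereas sketching $G$ directly takes $k\approx\gamma/\varepsilon+\gamma$. We also quantify the benefit of the symmetric sketch, a question raised in [2].
- **§IV** We prove lower bounds for every sketch of the form $GG^\top\Omega$, and then for every linear sketch of $GG^\top$. Both allow arbitrary decoding.

### A. Related Work

**Randomized range finders.** For the direct sketch $G\Omega$, Halko, Martinsson and Tropp [3, Thm. 10.5] give the ratio $1+\gamma/(k-\gamma-1)$. Epperly and Webber [4] refine it by a rank-dependent factor and prove that the result is minimax optimal over test matrices. They also observe that it can overestimate the error on a particular spectrum. Our Theorems 2 and 4 are counterparts of their results for $GG^\top\Omega$, and Theorem 1 treats individual spectra for both sketches. Analyses of subspace iteration [5–8] obtain their gains from spectral gaps or from a growing number of passes. SketchOGD has only one pass.

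**Expected projections.** The ridge-type formula behind our function $F$ is due to Dereziński, Liang, Liao and Mahoney [9]; see also [10]. They prove it up to relative error $O(s^{-1/2})$ when $k$ is a fixed fraction of the stable rank $s$. For Gaussian sketches, we prove exact inequalities with no condition on the spectrum. When $k=1$, the expected projection is the spatial sign covariance matrix, and an eigenvalue-ratio inequality of Dürre, Tyler and Vogel [11] is a precursor of our Lemma 6.

**Memory bounds.** Frequent Directions attains ratio $1+\varepsilon$ with $\lceil\gamma+\gamma/\varepsilon\rceil$ stored vectors [12]. If the output must have rank $\gamma$, then $\Omega(p\gamma/\varepsilon)$ bits are necessary [13]. OGD uses all $k$ directions, so that lower bound does not apply to it. Price and Woodruff [14] found a similar $1/\sqrt\varepsilon$ rate in $\ell_1$ sparse recovery with non-sparse output. Our Theorem 5 combines their channel-capacity method with a device from multiparty set disjointness [15], in which many parties each hide one common item among decoys.

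## II. Background

### A. Orthogonal Gradient Descent

The columns of $G\in\mathbb R^{p\times n}$ are model gradients at past examples. To first order, a weight update $\Delta w$ changes the past predictions by $G^\top\Delta w$. If $\Delta w$ is orthogonal to the columns of $B$, then

$$\|G^\top\Delta w\|^2=\|G^\top(I-BB^\top)\Delta w\|^2\le\mathcal E_G(B)\,\|\Delta w\|^2 .$$

Thus $\mathcal E_G(B)$ controls forgetting in the linearized model. As in the bounds of [2], we treat $G$ as fixed independently of the sketch.

Write $A=GG^\top$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$. The least error attainable with $\gamma$ directions is

$$\tau_\gamma=\operatorname{Tr}\Sigma_2=\sum_{i>\gamma}\lambda_i .$$

### B. Sketched Orthogonal Gradient Descent

Let $\operatorname{orth}Y$ denote an orthonormal basis of $\operatorname{range}Y$. Let $\Omega$ (with $k$ columns) and $\Psi$ (with $l\ge k$ rows) be independent standard Gaussian matrices. Min et al. propose three methods, each of which can be updated one gradient at a time.

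**Method 1** returns $\operatorname{orth}(G\Omega)$ and stores $pk$ numbers.

**Method 2** returns $\operatorname{orth}(A\Omega)$ and stores $2pk$ numbers.

**Method 3** sets $Q=\operatorname{orth}(A\Omega)$ and $X=(\Psi Q)^\dagger\Psi A$. It returns $B_{\rm sym}=\operatorname{orth}[Q\;X^\top]$ and stores $2p(k+l)$ numbers.

For real $q\ge1$, put $B_{q,k}=\operatorname{orth}(A^{q/2}\Omega)$. Method 2 is the case $q=2$. By rotation invariance, Method 1 has the same error distribution as $q=1$, and the randomized SVD with $j$ power iterations has that of $q=2j+1$. If $r\le k$, the error is almost surely zero.

## III. Bounds on Sketching Accuracy

This section determines the expected error, first for each matrix and then in the worst case. All theorems are proved in the appendix.

### A. Constructing an Error Curve

**Definition (Error curve).** For $0<t<r$, define $\mu_t>0$ and $F_q(t)$ by

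$$\sum_{i=1}^r\frac{\lambda_i^q}{\lambda_i^q+\mu_t}=t,\qquad F_q(t)=\sum_{i=1}^r\frac{\lambda_i\,\mu_t}{\lambda_i^q+\mu_t}.$$

Set $F_q(0)=\operatorname{Tr}A$.

Informally, $F_q(t)$ is the error left when $t$ dimensions are shared among the eigenvectors so that the odds of capturing the $i$th are proportional to $\lambda_i^q$.

### B. Deriving Bounds

**Theorem 1 (Expected error for every matrix).** *For every $G$, every $q\ge1$ and every integer $1\le k<r$,*

$$F_q(k)\;\le\;\mathbb E\,\mathcal E_G(B_{q,k})\;\le\;F_q(k-1).$$

*Remark.* The upper bound for $k+1$ columns is at most the true expected error for $k$ columns. So no analysis can improve on it by more than one column, for any matrix.

*Remark.* Theorem 1 implies (1). Take $q=2$ and $\mu=\mu_{k-1}$. The defining equation gives $k-1\le\gamma+\operatorname{Tr}(\Sigma_2^2)/\mu$, so

$$F_2(k-1)\le\operatorname{Tr}\Sigma_2+\mu\operatorname{Tr}(\Sigma_1^{-1})\le\operatorname{Tr}\Sigma_2+\frac{\operatorname{Tr}(\Sigma_2^2)\operatorname{Tr}(\Sigma_1^{-1})}{k-\gamma-1}.$$

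This is (1) without the factor $\gamma$, a form that the calculation in [2] also yields. Combined with $\operatorname{Tr}(\Sigma_2^2)\operatorname{Tr}(\Sigma_1^{-1})\le\gamma\tau_\gamma$, it gives a relative excess of order $\gamma/k$. The next theorem shows that the true worst-case order is $(\gamma/k)^2$ and identifies the constant.

Fix an integer $\gamma\ge1$. For $q>1$ and $t>\gamma$, let $\rho_q(t)$ be the unique root $\rho>1$ of

$$\rho^{q-1}(\rho-1)=c_q^2\,\frac{\gamma^q}{t^{q-1}(t-\gamma)},\qquad c_q=\frac{(q-1)^{q-1}}{q^q}.\tag{2}$$

For Method 2 this is

$$\rho_2(t)=\frac{\big(\sqrt t+\sqrt{t-\gamma}\big)^2}{4\sqrt{t(t-\gamma)}}\;\le\;1+\frac{\gamma^2}{16\,t\,(t-\gamma)}.$$

**Theorem 2 (Sharp worst-case error).** *Let $q>1$.*

*(a) If $k\ge\gamma+2$, then every $G$ satisfies $\mathbb E\,\mathcal E_G(B_{q,k})\le\rho_q(k-1)\,\tau_\gamma$.*

*(b) If $k\ge\gamma$, then some $G$ with $\tau_\gamma>0$ satisfies $\mathbb E\,\mathcal E_G(B_{q,k})\ge\rho_q(k+1)\,\tau_\gamma$.*

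*Remark.* The decreasing function $\rho_2$ equals $1+\varepsilon$ at

$$t_\varepsilon=\gamma\left(\frac12+\frac{1+2\varepsilon}{4\sqrt{\varepsilon(1+\varepsilon)}}\right).$$

For Method 2 to achieve ratio $1+\varepsilon$ on all inputs, $k\ge t_\varepsilon+1$ is therefore sufficient and $k\ge t_\varepsilon-1$ is necessary. The table lists the number of stored $p$-vectors that guarantees this ratio, up to rounding and an additive constant.

| $\varepsilon$ | Method 1 [3, 4] or Frequent Directions [12] | Method 2, counting $\Omega$ |
|---|---|---|
| $0.1$ | $11\gamma$ | $2.9\gamma$ |
| $0.01$ | $101\gamma$ | $6.1\gamma$ |
| $0.001$ | $1001\gamma$ | $16.9\gamma$ |

Min et al. show that Method 3 is at least as accurate as Method 2 with the same $k$, and leave the size of the gain open. For the comparison at equal memory, let $B_+=\operatorname{orth}(A[\Omega\;\Psi^\top])$, which is Method 2 with $k+l$ columns.

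**Theorem 3 (Error in Method 3).** *We have $\mathcal E_G(B_{\rm sym})\ge\mathcal E_G(B_+)$, with equality almost surely if $l=k$. In particular, when $l=k$, Theorems 1 and 2 hold for Method 3 with $q=2$ and with $2k$ in place of $k$.*

## IV. Analysis of Optimality

We now ask whether a different sketch could do better. First we allow any test matrix and any way of extracting the basis.

**Theorem 4 (Optimality of the constant).** *Fix integers $k\ge\gamma\ge1$ and $d\ge1$, and let $\delta>0$. The following holds for all sufficiently large $p$. Let $\Omega\in\mathbb R^{p\times k}$ have any distribution that does not depend on $G$. Let any randomized rule map $(\Omega,A\Omega)$ to an orthonormal basis $B$ with at most $d$ columns. Then some $G$ with $\tau_\gamma>0$ satisfies*

$$\mathbb E\,\mathcal E_G(B)\ge\big(\rho_2(k+1)-\delta\big)\tau_\gamma .$$

Next we drop the form $A\Omega$. A *linear sketch of size $m$* is a random linear map $S$ from symmetric $p\times p$ matrices to $\mathbb R^m$, drawn independently of $G$, together with a randomized rule that computes $B$ from $(S,S(A))$. Methods 2 and 3 are examples. Such sketches do not depend on the order of the gradients, and they can be merged across tasks by addition.

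**Theorem 5 (Lower bound for all linear sketches).** *Let $1\le\gamma\le k$, $0<\varepsilon\le1/28$ and $p\ge2k/\varepsilon$. Suppose a linear sketch of size $m$ returns at most $k$ columns and satisfies $\mathbb E\,\mathcal E_G(B)\le(1+\varepsilon)\tau_\gamma$ for every $G$ with $p$ rows. Then, with $c=1/20160$,*

$$mk\ge\frac{c\,p\,\gamma^2}{\varepsilon\log(1+3\varepsilon p/k)} .$$

*Remark.* Training requires both the sketch and the basis, which is $m+pk$ numbers. For $\varepsilon\le1/28$, $p\ge2\gamma\varepsilon^{-3/2}$ and any $k$, every linear sketch with ratio $1+\varepsilon$ satisfies

$$m+pk\ge\frac{c\,p\,\gamma}{\sqrt\varepsilon\,\log(1+6\varepsilon^{3/2}p/\gamma)}.\tag{3}$$

This is immediate if $k>\gamma/\sqrt\varepsilon$. Otherwise, apply Theorem 5 with $\lfloor\gamma/\sqrt\varepsilon\rfloor$ in place of $k$. By Theorem 2, Method 2 needs only $O(p\gamma/\sqrt\varepsilon)$ numbers. The logarithm in (3) is bounded at $p=\lceil2\gamma\varepsilon^{-3/2}\rceil$, so no family of linear sketches can use $p\cdot o(\gamma/\sqrt\varepsilon)$ memory in all dimensions.

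## V. Discussion

The bounds of [2] suggest that sketching $GG^\top$ pays off when the spectrum decays sharply. Theorem 2 shows that it also pays off in the worst case, where it reduces the memory from order $p\gamma/\varepsilon$ to order $p\gamma/\sqrt\varepsilon$. Method 1 can still win on a particular matrix, since the same memory buys it twice as many columns. Theorem 1 settles that comparison, up to one column, through the two numbers $F_1(2k)$ and $F_2(k)$.

By Theorem 3, the split $l=k$ is optimal for Method 3 on every matrix, and it makes Method 3 equivalent to Method 2 at equal memory. This agrees with the experiments of [2], where $l\approx k$ was found to be memory-efficient and the two methods performed similarly.

**Future work.** We do not know whether the logarithm in (3) is needed for large $p$. Theorem 5 does not cover streaming algorithms that are nonlinear in $A$. Outside the linearized regime, later gradients depend on $\Omega$ through earlier updates, and neither our bounds nor those of [2] address this dependence.

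## VI. Conclusion

The expected error of the sketch in SketchOGD is determined, up to one column, by a scalar equation in the spectrum. Maximizing over spectra gives its worst-case constant. The resulting memory requirement is the best possible for a linear sketch, up to at most a logarithmic factor.

## Appendix

### A. A Lemma on Gaussian Projections

Let $1\le k<r$, and let $D=\operatorname{diag}(d_1,\dots,d_r)$ have positive entries. Let $\Omega\in\mathbb R^{r\times k}$ be standard Gaussian with rows $\omega_i^\top$. The orthogonal projector $P$ onto $\operatorname{range}(D^{1/2}\Omega)$ has entries

$$P_{ij}=\sqrt{d_id_j}\;\omega_i^\top M^{-1}\omega_j,\qquad M=\sum_l d_l\,\omega_l\omega_l^\top .$$

Put $x_i=\mathbb EP_{ii}$, so that $\sum_ix_i=k$. Almost surely $\omega_i\ne0$ and the other rows span $\mathbb R^k$, so $0<x_i<1$.

**Lemma 6.** *For $i\ne j$, let $c_{ij}=\operatorname{Cov}(P_{ii},P_{jj})+\mathbb EP_{ij}^2$. Then*

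*(i) $d_i(1-x_i)x_j-d_jx_i(1-x_j)=(d_i-d_j)\,c_{ij}$;*

*(ii) $c_{ij}\ge0$;*

*(iii) $\sum_{j\ne i}c_{ij}\le x_i(1-x_i)$.*

*Proof.* We have $\sum_{j\ne i}P_{jj}=k-P_{ii}$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2$. Hence

$$\sum_{j\ne i}c_{ij}=x_i(1-x_i)-2\operatorname{Var}P_{ii},$$

which gives (iii).

Statements (i) and (ii) are unchanged when $i$ and $j$ are swapped, and all their terms are continuous in $D$ by bounded convergence. So we may assume $d_i>d_j$. Rescaling $D$, take $d_j=1$ and $d_i=1+s$ with $s>0$.

Replace the pair $(\omega_i,\omega_j)$ by

$$(\omega_i\cos\theta+\omega_j\sin\theta,\;\;\omega_j\cos\theta-\omega_i\sin\theta),$$

where $\theta$ is an independent uniform angle. This preserves the law of $\Omega$. Write $\langle\cdot\rangle$ for the average over $\theta$ alone.

The matrix $M_0=M-s\,\omega_i\omega_i^\top$ is almost surely invertible and does not depend on $\theta$. The $2\times2$ matrix

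$$K=I_2+s\,[\omega_i\;\omega_j]^\top M_0^{-1}[\omega_i\;\omega_j]$$

is conjugated by a rotation as $\theta$ varies. Its eigenvalues $u^2,v^2$, with $u,v>0$, are therefore fixed, and

$$\Delta:=K_{11}=u^2\cos^2(\theta-\theta_0)+v^2\sin^2(\theta-\theta_0)$$

for some $\theta_0$. It follows that

$$\langle\Delta^{-1}\rangle=\frac1{uv},\qquad\langle\Delta^{-2}\rangle=\frac{u^2+v^2}{2u^3v^3}.$$

The first integral is elementary. The second follows from it on applying $-(\partial_{u^2}+\partial_{v^2})$.

Apply the Sherman–Morrison formula to $M=M_0+s\,\omega_i\omega_i^\top$, and use $\det K=u^2v^2$ and $\operatorname{Tr}K=u^2+v^2$. This gives

$$1-\frac s{d_i}P_{ii}=\frac1\Delta,\qquad 1+sP_{jj}=K_{22}-\frac{K_{12}^2}{\Delta}=\frac{u^2v^2}\Delta,$$

$$\frac{s^2}{d_i}P_{ij}^2=\frac{K_{12}^2}{\Delta^2}=\frac{u^2+v^2}\Delta-1-\frac{u^2v^2}{\Delta^2}.$$

Let $\alpha=\langle P_{ii}\rangle$ and $\beta=\langle P_{jj}\rangle$. Averaging the first two identities gives $(1-s\alpha/d_i)(1+s\beta)=1$, that is,

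$$d_i\beta-\alpha=s\,\alpha\beta.\tag{4}$$

The three identities also give

$$\frac{s^2}{d_i}\big(\langle P_{ii}P_{jj}\rangle-\alpha\beta\big)=-u^2v^2\big(\langle\Delta^{-2}\rangle-\langle\Delta^{-1}\rangle^2\big)=1-\frac{u^2+v^2}{2uv}=-\frac{s^2}{d_i}\langle P_{ij}^2\rangle .$$

Thus $\langle P_{ii}P_{jj}+P_{ij}^2\rangle=\alpha\beta$. Taking expectations, $c_{ij}=\operatorname{Cov}(\alpha,\beta)$.

By (4), $\alpha=d_i\beta/(1+s\beta)$ is an increasing function of $\beta$. So this covariance is nonnegative, which is (ii). The expectation of (4) is $d_ix_j-x_i=s(x_ix_j+c_{ij})$, which rearranges to (i). ∎

### B. Proofs

**Proof of Theorem 1 (Expected error for every matrix).** Work in an eigenbasis of $A$ on its range. By rotation invariance we are in the setting of Lemma 6 with $d_i=\lambda_i^q$, and

$$\mathbb E\,\mathcal E_G(B_{q,k})=\sum_i\lambda_i(1-x_i).$$

Define $\nu_i=d_i(1-x_i)/x_i$, so that $x_i=d_i/(d_i+\nu_i)$.

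*Upper bound.* The case $k=1$ is trivial, so let $k\ge2$ and fix $i$. For $j\ne i$, divide (i) by $x_i(d_j+\nu_i)$ and use (ii):

$$x_j-\frac{d_j}{d_j+\nu_i}=\frac{(d_i-d_j)c_{ij}}{x_i(d_j+\nu_i)}\le\frac{d_i\,c_{ij}}{x_i\nu_i}=\frac{c_{ij}}{1-x_i}.$$

For $j=i$ the left side is zero. Summing over $j$ and using (iii),

$$k-\sum_j\frac{d_j}{d_j+\nu_i}\le x_i\le1 .$$

The function $\mu\mapsto\sum_jd_j/(d_j+\mu)$ is decreasing, so $\nu_i\le\mu_{k-1}$. Therefore $1-x_i\le\mu_{k-1}/(d_i+\mu_{k-1})$. Multiply by $\lambda_i$ and sum over $i$.

*Lower bound.* Dividing (i) by $x_ix_j$ gives

$$\nu_i-\nu_j=\frac{(d_i-d_j)c_{ij}}{x_ix_j}.$$

By (ii), $\nu_1\ge\dots\ge\nu_r$. Put $\pi_i=d_i/(d_i+\mu_k)$. The differences $\pi_i-x_i$ sum to zero and have the signs of $\nu_i-\mu_k$. So there is an index $i_0\ge1$ such that they are nonnegative for $i\le i_0$ and nonpositive for $i>i_0$. Hence

$$\mathbb E\,\mathcal E_G(B_{q,k})-F_q(k)=\sum_i(\lambda_i-\lambda_{i_0})(\pi_i-x_i)\ge0.\qquad∎$$

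**Proof of Theorem 2 (Sharp worst-case error).** For $t>\gamma$, define

$$a=\max_{z>0}\frac{\gamma z}{t+(t-\gamma)z^q},\qquad\rho=\max_{z>0}\frac{1+az^{q-1}}{1+z^q}.$$

The first maximum occurs at $z^q=t/((q-1)(t-\gamma))$, so

$$a^q=c_q\frac{\gamma^q}{t^{q-1}(t-\gamma)}\le\frac\gamma{t-\gamma}.\tag{5}$$

The second ratio exceeds $1$ exactly when $z<a$, and it tends to $1$ as $z\to0$. So $\rho>1$, and $\rho$ is attained at some $z_0\in(0,a)$. Its definition can be rewritten as

$$a=\min_{z>0}\big[(\rho-1)z^{1-q}+\rho z\big].$$

This minimum occurs at $z^q=(q-1)(\rho-1)/\rho$, which yields $\rho^{q-1}(\rho-1)=c_qa^q$. By (2) and (5), $\rho=\rho_q(t)$.

Let $f(x)=\gamma\,x^{1/q}(1-x)^{1-1/q}$, a concave function on $[0,1]$. If $x=z^q/(1+z^q)$, then $f(x)=\gamma z/(1+z^q)$. The definition of $a$ therefore says that

$$f(x)\le a(t-\gamma x)\ \text{ on }[0,1],\quad\text{with equality at some }x_0\in(0,1).\tag{6}$$

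*(a)* We may assume $r>k$. Take $t=k-1$ and rescale $G$ so that $\mu_t=1$. The numbers $\pi_i=\lambda_i^q/(1+\lambda_i^q)$ sum to $t$. By (6),

$$\sum_{i\le\gamma}\frac{\lambda_i}{1+\lambda_i^q}=\frac1\gamma\sum_{i\le\gamma}f(\pi_i)\le a\Big(t-\sum_{i\le\gamma}\pi_i\Big)=a\sum_{j>\gamma}\pi_j .$$

Adding the terms with $j>\gamma$ gives

$$F_q(t)\le\sum_{j>\gamma}\lambda_j\,\frac{1+a\lambda_j^{q-1}}{1+\lambda_j^q}\le\rho\,\tau_\gamma .$$

The upper bound of Theorem 1 completes the proof of (a).

*(b)* Take $t=k+1$ and let $g(x)=f(x)-a(k-\gamma x)$. This function is concave, $g\ge-ak$ on $[0,1]$, and $g(x_0)=a$ by (6). Hence $g\ge0$ on the interval

$$J=\Big\{\frac{kx_0+\xi}{k+1}:\ 0\le\xi\le1\Big\}\subset(0,1).$$

Put $y=z_0^q/(1+z_0^q)$. Since $z_0<a$, (5) gives $y<\gamma/(k+1)$. As $x$ ranges over $J$, the quantity $N=(k-\gamma x)/y$ therefore covers an interval of positive numbers of length greater than one. Choose $x\in J$ for which $N$ is an integer.

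Let the nonzero spectrum of $A$ consist of $\gamma$ copies of $(x/(1-x))^{1/q}$ and $N$ copies of $z_0$. Since $\gamma x+Ny=k$, we have $r>k$ and $\mu_k=1$. Also $0<\tau_\gamma\le Nz_0$, because $\tau_\gamma$ is the sum of the $N$ smallest nonzero eigenvalues. Using $g(x)\ge0$,

$$F_q(k)=f(x)+\frac{Nz_0}{1+z_0^q}\ge aNy+\frac{Nz_0}{1+z_0^q}=\rho Nz_0\ge\rho\,\tau_\gamma .$$

The lower bound of Theorem 1 completes the proof. ∎

**Proof of Theorem 3 (Error in Method 3).** We have $X^\top=A\Psi^\top((\Psi Q)^\dagger)^\top$. So $\operatorname{range}B_{\rm sym}\subseteq\operatorname{range}B_+$, which gives the inequality.

Now let $l=k$. If $r\le k$, both errors vanish almost surely. Otherwise $Q$ almost surely has $k$ columns. Given $\Omega$, the matrix $\Psi Q$ is then square and standard Gaussian, hence almost surely invertible. In that case $\operatorname{range}X^\top=\operatorname{range}(A\Psi^\top)$, and the two bases span the same space. ∎

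**Proof of Theorem 4 (Optimality of the constant).** Let the $r\times r$ diagonal matrix $\Lambda$ hold the spectrum from Theorem 2(b) with $q=2$. It does not depend on $p$. Set $G=O\Lambda^{1/2}$, where $O\in\mathbb R^{p\times r}$ is uniformly random with orthonormal columns.

It suffices to bound the error on average over $O$, with $\Omega$ and the randomness of the rule fixed. We may assume that $\Omega$ has orthonormal columns, since replacing it by such a matrix whose range contains $\operatorname{range}\Omega$ loses no information.

Let $Y=A\Omega$, and let $P$ project onto $\operatorname{range}Y$. The range of $O^\top\Omega$ is a uniformly random $k$-dimensional subspace of $\mathbb R^r$, as is the range of a Gaussian matrix. Theorem 2(b) therefore gives

$$\operatorname{Tr}\Lambda-\mathbb E\|PG\|_F^2\ge\rho_2(k+1)\,\tau_\gamma.\tag{7}$$

It remains to show that $B$ is nearly orthogonal to the range of the projector $R=OO^\top-P$.

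Let $\Pi$ project onto $\mathcal S=\operatorname{range}[\Omega\;Y]$. Given $Y$, the law of $O$ is invariant under orthogonal maps that fix $\mathcal S$ pointwise. So $\mathbb E[R\mid Y]$ is block diagonal with respect to $\mathcal S\oplus\mathcal S^\perp$, and its second block is a multiple of the identity. Comparing traces, the multiple is at most $r/(p-2k)$. Since $B$ is a function of $Y$,

$$\mathbb E\|B^\top R\|_F^2\le\mathbb E\operatorname{Tr}(\Pi R)+\frac{dr}{p-2k}.$$

The projector $R$ vanishes on $\operatorname{range}Y$. The orthogonal complement of $\operatorname{range}Y$ in $\mathcal S$ has dimension at most $k$. Each unit vector in it has the form $v=(I-P)w/\|(I-P)w\|$ for a unit vector $w\in\operatorname{range}\Omega$. Since $\|Rw\|^2+\|Pw\|^2\le1$,

$$\|Rv\|^2=\frac{\|Rw\|^2}{1-\|Pw\|^2}\le\|Rw\|^2+\|Pw\|^2=\|O^\top w\|^2\le\|O^\top\Omega\|_F^2 .$$

The last quantity has mean $kr/p$. Therefore

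$$\mathbb E\|B^\top R\|_F^2\le\eta:=\frac{k^2r}p+\frac{dr}{p-2k}.$$

From $G=PG+RG$ we get $\|B^\top G\|_F\le\|PG\|_F+\|B^\top R\|_F\|G\|_F$. Hence

$$\mathbb E\|B^\top G\|_F^2\le\mathbb E\|PG\|_F^2+(2\sqrt\eta+\eta)\operatorname{Tr}\Lambda .$$

Since $\mathcal E_G(B)=\operatorname{Tr}\Lambda-\|B^\top G\|_F^2$ and $\eta\to0$ as $p\to\infty$, the claim follows from (7). ∎

**Proof of Theorem 5 (Lower bound for all linear sketches).** Call $\Gamma=(Z+Z^\top)/\sqrt2$, with $Z\in\mathbb R^{p\times p}$ standard Gaussian, a GOE matrix. We use two standard estimates [16].

- A GOE matrix satisfies $\Pr(\|\Gamma\|>3\sqrt p)\le2e^{-p/4}$.
- A standard Gaussian $V\in\mathbb R^{p\times N}$ satisfies $\mathbb E\|V\|\le\sqrt p+\sqrt N$ and $\operatorname{Var}\|V\|\le1$. So $\mathbb E\|V\|^2\le5p$ when $N\le p$.

We also use basic properties of the mutual information $\mathrm I(\cdot\,;\cdot)$ [17], stating each where it is needed. Logarithms are natural.

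*Step 1: the input.* Set

$$h=\lceil44k/\gamma\rceil,\qquad b=\lfloor1/(28\varepsilon)\rfloor,\qquad N=hb\gamma,\qquad\sigma=N/\sqrt{ph}.$$

The hypotheses give $h\le45k/\gamma$, $b\ge1$, $p\ge56k$ and $2k/(3\varepsilon)\le N\le p$.

For $t\le h$ and $j\le b$, draw standard Gaussian matrices $U,V_{tj}\in\mathbb R^{p\times\gamma}$ and GOE matrices $\Gamma_t$, all independently. Define

$$A_t=UU^\top+\sum_{j=1}^bV_{tj}V_{tj}^\top+\sigma\Gamma_t,\qquad A=3NI+\sum_{t=1}^hA_t .$$

Let $V\in\mathbb R^{p\times N}$ collect all the $V_{tj}$, and let $\Gamma=h^{-1/2}\sum_t\Gamma_t$, which is a GOE matrix. Then

$$A=hUU^\top+R,\qquad R=VV^\top+\frac N{\sqrt p}\Gamma+3NI .$$

The event $\mathcal H=\{\|\Gamma\|\le3\sqrt p\}$ is independent of $(U,V)$ and has probability at least $1/2$. On $\mathcal H$ we have $0\preceq R\preceq VV^\top+6NI$, so $G=A^{1/2}$ is a valid input. Off $\mathcal H$ we still apply the rule to $S(A)$, extending it arbitrarily where it is undefined.

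*Step 2: an accurate basis captures much of $U$.* On $\mathcal H$, projecting onto $\operatorname{range}U$ shows that $\tau_\gamma\le\operatorname{Tr}R$. Moreover,

$$\mathcal E_G(B)=\operatorname{Tr}A-\operatorname{Tr}(B^\top AB)\ge h\|U\|_F^2-h\|B^\top U\|_F^2+\operatorname{Tr}R-k\|R\| .$$

We have $\mathbb E[\operatorname{Tr}R\mid\mathcal H]\le7Np$ and $\mathbb E[\|R\|\mid\mathcal H]\le11p$. Averaging the assumed guarantee conditionally on $\mathcal H$ gives

$$h\gamma p\le2h\,\mathbb E\|B^\top U\|_F^2+11kp+7\varepsilon Np ,$$

where the factor $2$ removes the conditioning. Each of the last two terms is at most $h\gamma p/4$. Hence

$$\mathbb E\|B^\top U\|_F^2\ge\gamma p/4.\tag{8}$$

Fix $S$ and the randomness of the rule so that (8) still holds. Let $B'$ be a copy of $B$ that is independent of $U$. The Donsker–Varadhan inequality states that

$$\mathbb E\,\phi(U,B)\le\mathrm I(U;B)+\log\mathbb E\,e^{\phi(U,B')}.$$

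Take $\phi(U,B)=\|B^\top U\|_F^2/4$. Given $B'$, the variable $\|B'^\top U\|_F^2$ is chi-squared with at most $k\gamma$ degrees of freedom, so $\mathbb E\,e^{\phi(U,B')}\le2^{k\gamma/2}$. Thus

$$\mathrm I(U;B)\ge\frac{\gamma p}{16}-\frac{k\gamma\log2}2\ge\frac{\gamma p}{32}.\tag{9}$$

*Step 3: the sketch reveals little about $U$.* After discarding redundant coordinates and changing basis, we may assume that $S(A)=(\operatorname{Tr}(M_lA))_{l\le m}$, where the symmetric matrices $M_l$ are orthonormal in the Frobenius inner product.

Put $y_t=S(A_t)$. By linearity, $B$ is a function of $y_1,\dots,y_h$, and these are i.i.d. given $U$. Information is subadditive over conditionally independent observations, so

$$\mathrm I(U;B)\le h\,\mathrm I(U;y_1).$$

The $b+1$ matrices $U,V_{11},\dots,V_{1b}$ are i.i.d. and enter $y_1$ symmetrically. Information is superadditive over independent inputs, so

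$$(b+1)\,\mathrm I(U;y_1)\le\mathrm I(U,V_{11},\dots,V_{1b};\,y_1).$$

The vector $y_1$ is a function of these matrices plus the independent noise $\sigma S(\Gamma_1)\sim\mathcal N(0,2\sigma^2I_m)$. A standard Gaussian vector $g$ has $\operatorname{Var}(g^\top M_lg)=2$, so each coordinate of that function has variance $2(b+1)\gamma$. The capacity bound for the Gaussian channel gives

$$\mathrm I(U,V_{11},\dots,V_{1b};\,y_1)\le\frac m2\log\Big(1+\frac{(b+1)\gamma}{\sigma^2}\Big)\le\frac m2\log\Big(1+\frac{3\varepsilon p}k\Big),$$

where we used $(b+1)\gamma/\sigma^2\le2p/N\le3\varepsilon p/k$.

Combine these three bounds with (9), $h\le45k/\gamma$ and $b+1\ge1/(28\varepsilon)$:

$$\frac{\gamma p}{32}\le\frac{630\,\varepsilon km}{\gamma}\log\Big(1+\frac{3\varepsilon p}k\Big).$$

Since $32\cdot630=20160$, this is the claimed inequality. ∎
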